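\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[title]{appendix}
\usepackage{amsmath,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{A Short Proof of the Maximum Flow Method\\ for the Minimum Covariates Imbalance Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an observational study, $n$ treatment samples are compared with a selection taken from $n'\ge n$ control samples. Each nominal covariate divides the samples into \textit{levels}, and the {\em min-imbalance} problem asks for a selection of prescribed size whose level counts are closest to those of the treatment group. Hochbaum and Rao proved that for two covariates a maximum flow, completed greedily, solves the problem in $O(n'\cdot\min\{n^{2/3},n'^{1/2}\}\cdot\log^2 n)$ steps. We give a short proof of this theorem that covers all selection sizes at once. Among selections of equal size, it is enough to minimize either the total excess or the total deficit, and the greedy completion always minimizes one of the two. Dinic's algorithm takes the place of the Goldberg--Rao algorithm, which lowers the bound to $O(n'\sqrt n)$ steps.
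\end{abstract}

\section{Introduction}

When a treatment is not assigned at random, the treated and untreated samples may differ in ways that distort the estimate of its effect. A common remedy is to keep only a subset of the control group, called a {\em selection}, that resembles the treatment group on the observed covariates. A nominal covariate divides the samples into {\em levels}, one for each of its values. If the selection and the treatment group have equally many samples in every level, they are in {\em fine balance}, a notion due to Rosenbaum et al.\ \cite{RRS07}. Since this may be unattainable, the {\em min-imbalance} problem minimizes the sum, over all levels, of the absolute differences between the two counts. There are $n$ treatment samples and $n'$ control samples, and the selection must have a given size $q\le n'$, usually $q=n$.

Sauppe et al.\ \cite{SJS14} studied the complexity and approximability of selecting a balanced control group. Bennett et al.\ \cite{BVZ20} solved the two-covariate min-imbalance problem by linear programming. Hochbaum and Rao \cite{HR20} proved that the problem is NP-hard for three covariates, and gave a minimum cost flow formulation for two. Their main theorem, which is our subject, states that for two covariates an optimal selection is obtained from one maximum flow by greedy completion, in
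\begin{equation}\label{eq:old}
O\bigl(n'\cdot\min\{n^{2/3},n'^{1/2}\}\cdot\log^2 n\bigr)
\end{equation}
steps. Related selection and matching problems are treated by Hochbaum et al.\ \cite{HLR20}. A journal version of \cite{HR20}, with Sauppe, appeared as \cite{HRS22}. We have not had access to its text, and our comparisons refer to \cite{HR20}.

The proof in \cite{HR20} follows the imbalance through the greedy completion. Most of the work concerns the case where the useful samples run out and the selection has to be padded. There the proof counts the padding samples, evaluates the resulting imbalance, and derives a matching lower bound by a procedure that classifies the samples of an optimal selection into three types (Lemma~2, Corollary~1 and Theorem~4 of \cite{HR20}).

The point of the present proof is that this case needs no computation. At a fixed size, the imbalance can be measured by the deficits alone. When the useful samples run out, every level already has the least deficit that it can have, so the selection is optimal. In the other case we measure the imbalance by the excesses alone, and one count settles it.

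Several ingredients come from earlier work. The network and the greedy completion are those of \cite{HR20}. The relation between total excess and total deficit is used there to write the size constraint of an integer program, and our bound on the excess is a one-step form of the deletion argument in their Theorem~3. Completing a maximum matching greedily to a cover goes back to Gallai \cite{Gallai59} and to Norman and Rabin \cite{NR59}. We count phases by the argument of Hopcroft and Karp \cite{HK73}, and the resulting time bound is known for degree-constrained subgraphs, see Gabow \cite{Gabow83} and Huang and Pettie \cite{HP17}.

To summarize, this paper provides:
\begin{itemize}
\item A two-paragraph proof that the maximum flow method is optimal, for every selection size $q$. The optimal value follows as a corollary.
\item A running time of $O(n'\sqrt n)$, which is below (\ref{eq:old}) by a factor of at least $\log^2 n$. It needs only breadth-first and depth-first search, in place of the algorithm of Goldberg and Rao \cite{GR98}.
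\end{itemize}

{\bf Paper overview:} Section \ref{sec:prelim} fixes the notation. Section \ref{sec:maxflow} contains the algorithm, the proof of its optimality and its running time. Section \ref{sec:conclusions} concludes. The running time uses two textbook facts on flows, whose proofs are recalled in Appendix \ref{sec:flow}. No result of \cite{HR20} is assumed.

\section{Preliminaries and notations}\label{sec:prelim}

There are $P=2$ covariates, and $1\le n\le n'$. For $p=1,2$ and $i=1,\ldots,k_p$, level $i$ of covariate $p$ contains $\ell_{p,i}$ treatment samples and a set $L'_{p,i}$ of control samples. Each sample lies in exactly one level of each covariate. Levels with no sample from either group are omitted, so $k_1+k_2=O(n')$.

The {\em excess} and the {\em deficit} of a selection $S$ at a level are
\[
e_{p,i}(S)=\max\{0,\,|S\cap L'_{p,i}|-\ell_{p,i}\},\qquad
d_{p,i}(S)=\max\{0,\,\ell_{p,i}-|S\cap L'_{p,i}|\}.
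\]
Let $e(S)$ and $d(S)$ be their sums over all levels of both covariates. The min-imbalance problem is to minimize $IM(S)=e(S)+d(S)$ subject to $|S|=q$.

Every sample is counted in two levels, so $e(S)-d(S)=2|S|-2n$. For $|S|=q$ this gives
\begin{equation}\label{eq:key}
IM(S)\;=\;2e(S)+2(n-q)\;=\;2d(S)+2(q-n).
\end{equation}

\section{Maximum flow formulation for $P=2$}\label{sec:maxflow}

The network has a source $s$, a sink $t$, and a node $(p,i)$ for each level. There are $\ell_{1,i}$ parallel arcs from $s$ to $(1,i)$ and $\ell_{2,i}$ parallel arcs from $(2,i)$ to $t$. Each control sample in $L'_{1,i_1}\cap L'_{2,i_2}$ is an arc from $(1,i_1)$ to $(2,i_2)$. All $2n+n'$ arcs have capacity $1$. (Merging parallel arcs gives the network of \cite{HR20}.)

Sending one unit through each sample of a selection $S$ extends to a feasible flow, of value $|S|$, exactly when $|S\cap L'_{p,i}|\le\ell_{p,i}$ at every level. An integer maximum flow therefore yields a largest selection with no excess. We denote its size, the maximum flow value, by $f^*$.

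\begin{algorithm}[H]
\caption{}\label{alg}
\begin{algorithmic}
\State {\bf Step 1:} Find an integer maximum flow. Let $S$ consist of $\min\{q,f^*\}$ of the control samples that carry flow.
\State {\bf Step 2:} While $|S|<q$ and some level with positive deficit contains an unselected control sample, add such a sample to $S$.
\State {\bf Step 3:} While $|S|<q$, add any unselected control sample to $S$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:opt}
For every $0\le q\le n'$, and however its choices are made, Algorithm \ref{alg} ends with a selection $S$ of minimum imbalance among the selections of size $q$.
\end{theorem}

\begin{proof}
Let $T$ be any selection of size $q$. By (\ref{eq:key}) it suffices to show that $d(S)\le d(T)$ or that $e(S)\le e(T)$.

Suppose that Step 3 adds a sample. Then Step 2 stopped because every level either had no deficit or had all its control samples selected. This remains true as $S$ grows. Hence $d_{p,i}(S)\le d_{p,i}(T)$ at every level, and $d(S)\le d(T)$.

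Suppose that Step 3 adds nothing. Step 1 creates no excess. A sample added in Step 2 creates at most one unit of excess, since one of its two levels has a deficit. Thus $e(S)\le\max\{0,q-f^*\}$. Now, in each level, mark $e_{p,i}(T)$ of the samples of $T$ in that level (a sample may be marked twice). At least $q-e(T)$ samples of $T$ are unmarked, and they form a selection with no excess, so $q-e(T)\le f^*$. Hence $e(T)\ge\max\{0,q-f^*\}\ge e(S)$.
\end{proof}

The optimal value can be read from this proof. Let $\bar\ell_p=\sum_{i=1}^{k_p}\min\{\ell_{p,i},|L'_{p,i}|\}$ for $p=1,2$.

\begin{corollary}\label{cor:value}
The minimum imbalance at size $q$ is $2\max\{n-q,\ n-f^*,\ n+q-\bar\ell_1-\bar\ell_2\}$. For $q=n$ it is $\max\{2(n-f^*),\ 4n-2\bar\ell_1-2\bar\ell_2\}$.
\end{corollary}

\begin{proof}
Every selection of size $q$ has excess at least $\max\{0,q-f^*\}$. Its deficit is at least that of the whole control group, which is $2n-\bar\ell_1-\bar\ell_2$. The proof of Theorem \ref{thm:opt} shows that $S$ attains one of these two bounds. Substituting them in (\ref{eq:key}) gives the formula.
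\end{proof}

For the running time we use two standard facts \cite{Dinic70,ET75}, see Appendix \ref{sec:flow}. They hold in any unit capacity network with $m$ arcs, possibly parallel, and $O(m)$ nodes.
\begin{itemize}
\item[(F1)] Dinic's algorithm passes from the zero flow to a maximum flow in phases of $O(m)$ steps each. Every phase keeps the flow integer, increases its value, and increases the length of a shortest augmenting path.
\item[(F2)] If $\mathbf{x}$ and $\mathbf{x}^*$ are integer flows of values $f\le f^*$, then the arcs on which they differ contain $f^*-f$ arc-disjoint augmenting paths for $\mathbf{x}$.
\end{itemize}

\begin{theorem}\label{thm:time}
For every selection size $q\le n'$, the 2-covariate min-imbalance problem is solved by one maximum flow computation and $O(n')$ further steps, in a total of $O(n'\sqrt n)$ time.
\end{theorem}

\begin{proof}
We run Algorithm \ref{alg}, keeping a counter for each level. Deficits never increase, so a sample that is not eligible in Step 2 never becomes eligible. Steps 2 and 3 therefore take one pass each over the control samples.

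For Step 1 we use Dinic's algorithm, at $O(n')$ steps per phase. Suppose that it has not finished after $r=\lceil\sqrt n\,\rceil$ phases, and let $f$ be the flow value at that time. By (F1), every augmenting path has at least $r$ arcs. An integer flow in our network consists of at most $n$ paths of three arcs, so two such flows differ on at most $6n$ arcs. By (F2), $(f^*-f)\,r\le 6n$. At most $f^*-f\le6\sqrt n$ phases remain.
\end{proof}

Since $\sqrt n\le\min\{n^{2/3},n'^{1/2}\}$, Theorem \ref{thm:time} implies the bound (\ref{eq:old}), and with it the bound $O(n'^{3/2}\log^2n)$ also stated in \cite{HR20}.

The assumption $n\le n'$ plays no role in Theorem \ref{thm:opt} or Corollary \ref{cor:value}. If $n>n'$, keep at most $|L'_{p,i}|$ of the arcs joining $(p,i)$ to $s$ or $t$, and drop the isolated nodes. At most $3n'$ arcs are left, and the same proof gives a running time of $O(n+n'^{3/2})$.

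\section{Conclusions}\label{sec:conclusions}

The maximum flow method is optimal because its output minimizes the deficit when padding is needed, and the excess when it is not. Theorems \ref{thm:opt} and \ref{thm:time} and Corollary \ref{cor:value} recover the optimality, the running time and the optimal value established in Section~5 of \cite{HR20}, together with the extension to other sizes in its Appendix~B. The total unimodularity and NP-hardness results of that paper are separate statements, which we neither use nor reprove.

Any algorithm for integer maximum flow can serve in Step 1. We chose Dinic's for its simplicity. Much more involved algorithms, such as the randomized algorithm of Chen et al.\ \cite{CKL22}, give the asymptotically better bound $n'^{1+o(1)}$.

\begin{appendices}

\section{Maximum flow in unit capacity networks}\label{sec:flow}

We recall the usual proofs of (F1) and (F2). The {\em residual graph} of an integer flow $\mathbf{x}$ is obtained by reversing the arcs that carry flow, and an {\em augmenting path} is an $s,t$-path in this graph.

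For (F2), take the arcs on which $\mathbf{x}$ and $\mathbf{x}^*$ differ, directed as in the residual graph of $\mathbf{x}$. In this subgraph, out-degree minus in-degree is $f^*-f$ at $s$, and zero at all nodes other than $s$ and $t$. If $f^*>f$, a walk from $s$ that repeats no arc can therefore be continued until it reaches $t$. Delete the walk and repeat. This gives $f^*-f$ arc-disjoint walks, each containing an $s,t$-path.

For (F1), a phase computes by breadth-first search the residual distance $\delta(v)$ from $s$ to each node $v$. If $t$ is unreachable, the reachable nodes define a cut whose capacity equals the flow value, so the flow is maximum. Otherwise call a residual arc $(u,v)$ {\em admissible} if $\delta(v)=\delta(u)+1<\infty$. Depth-first search finds a maximal family of arc-disjoint $s,t$-paths of admissible arcs. It takes $O(m)$ steps, because an arc is discarded once it is placed in a completed path or the search retreats over it. The flow is then augmented along these paths. The only new residual arcs are reversals of admissible arcs, and $\delta$ decreases along them. An augmenting path of length at most $\delta(t)$ would thus consist of admissible arcs not used by the family, contrary to its maximality.

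\end{appendices}

\end{document}
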